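# ON THE OPTIMAL CONVERGENCE OF INEXACT NEWTON-LIKE ITERATIONS WITH PRESCRIBED SCHEDULES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an operator on an infinite-dimensional real Hilbert space be a sum of Lipschitz terms, some of which may be linear and self-adjoint, with constants of sum $Q<1$. For every schedule of evaluations fixed in advance, with finitely many points allowed per step, we determine the exact minimax error of deterministic methods for its fixed point. For equations with a positive definite linear part and a smaller nondifferentiable remainder, this gives the best convergence factor with $m$ inner steps per outer step, in terms of Jacobi's elliptic sine. Beyond an explicit finite $m$, the worst-case error equals that of the best method with exact linear solves. For $p$ Lipschitz terms with equal constants, the cyclic order has the best convergence factor among prescribed orders. It gains a factor $e$ in at most $1/\varepsilon+p/\sqrt{6\varepsilon}$ evaluations, where $\varepsilon=\log(1/Q)$. Evaluating all terms together requires $p/\varepsilon$.

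*Mathematics Subject Classification.* 65J15, 47J25, 65Y20.
*Key words and phrases.* Hilbert space, Newton-like method, nondifferentiable term, minimax error.

## 1. Introduction

Let $E$ be a real Hilbert space. This paper concerns the work needed by iterations such as

$$x_{n+1}=x_n+y_n,\qquad Ay_n=-(F(x_n)+G(x_n))+r_n \tag{1}$$

to find a solution $x^*$ of

$$F(x)+G(x)=0 \tag{2}$$

in a closed ball $\bar U(x_0,R)$. The fixed linear operator $A$ approximates $F'$, the term $G$ need not be differentiable, and $r_n$ is the residual left by an inner iteration.

Write $B=F+G-A$. In our principal application $A$ is self-adjoint and, with known $\mu>0$, $\kappa>1$ and $0<\theta<1$,

$$\mu I\le A\le\kappa\mu I,\qquad \|B(x)-B(y)\|\le\theta\mu\|x-y\|\quad\text{on }\bar U(x_0,R), \tag{3}$$

$$s_0:=\|F(x_0)+G(x_0)\|/\mu\le(1-\theta)R. \tag{4}$$

An *inner step* is a product with $A$. An *outer step* is an evaluation of $B$, which is just $G$ when $F=A$. If only $F+G$ is available, an outer step costs one further product.

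With $r_n=0$, iteration (1) converges with factor $\theta$; see Chen and Yamamoto [3] for more general results. Conditions on $r_n$ that preserve convergence were given by Dembo, Eisenstat and Steihaug [5] and Moret [14]. Argyros [2], whose paper is our starting point, allowed a nondifferentiable term and a projection. Behind all such conditions lies the problem of oversolving [7]: how much inner work does a given outer rate require?

Sharp bounds in terms of an inner tolerance are known for flexible GMRES [9]. Sliding methods [11] count the evaluations of two terms separately, up to constant factors. Exact minimax errors are known for one linear operator [15], for one contraction [16], and for composite minimization with equally many gradient and proximal steps [10]. We know of no exact result for terms evaluated at different frequencies.

Theorem 1 gives such a result for any number of Lipschitz or self-adjoint linear terms with constants of sum less than one, and for any schedule fixed in advance. Theorem 2 applies it to (2)–(4). Let $\operatorname{sn}$ have modulus $k$, and let $w,u^*$ be the least positive numbers satisfying

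$$k^2=\frac{(1-\theta)(\kappa+\theta)}{(1+\theta)(\kappa-\theta)},\qquad \operatorname{sn}^2w=\frac{1+\theta}{\kappa+\theta},\qquad k\operatorname{sn}u^*=\frac{1-\theta}{1+\theta}.$$

Put $m^*=u^*/w$. In infinite dimension, the best worst-case factor of deterministic methods with $m$ inner steps per outer step is

$$\rho_m=\frac{1-k\operatorname{sn}(mw)}{1+k\operatorname{sn}(mw)}\quad(m\le m^*),\qquad \rho_m=\theta\quad(m\ge m^*). \tag{5}$$

A short recurrence attains it. For $m\ge m^*$, its error after $n$ evaluations of $B$ is at most $\theta^ns_0/(1-\theta^2)$. No deterministic method improves this bound for any $n$, even with exact linear solves.

Theorem 3 treats many nondifferentiable terms with equal constants. There, evaluating the terms in turn rather than together saves an unbounded factor.

Three ideas in the proofs come from elsewhere. The weights resemble those in Agmon's decay estimates [1]. We choose iterates so as to cancel the cross terms of a quadratic inequality, as Drori and Taylor do [6]. The passage to arbitrary deterministic methods is the usual resisting-oracle argument [15].

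## 2. Convergence Theorems

From now on $E$ is infinite-dimensional, although the upper bounds hold in every dimension. We study the equation

$$x=b+\sum_{i=1}^p\Phi_i(x),\qquad \Phi_i(0)=0. \tag{6}$$

Here $\Phi_i:E\to E$ has Lipschitz constant at most $q_i>0$, and $Q=\sum q_i<1$. Each term is declared either *general* or *symmetric*. A symmetric term is linear and self-adjoint. We denote the solution by $x^*$. Bringing an equation to this form uses one evaluation of each term at the starting point.

A *schedule* is a sequence $S=(S_1,\dots,S_{N-1})$ of subsets of $\{1,\dots,p\}$. A *method* for $S$ is given $b$. In step $t$ it selects finitely many points, as an arbitrary function of its earlier information, and receives the values there of the terms $\Phi_i$, $i\in S_t$. At the end it returns a point $x_N$. Define

$$\operatorname{err}(S)=\inf_{\text{methods}}\ \sup_{\Phi_i,\ \|b\|\le1}\|x_N-x^*\|.$$

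Set $S_0=S_N=\emptyset$. *Weights* for $S$ are positive numbers $\lambda,\nu$, $\omega_t$ $(0\le t\le N)$ and $a_{i,t}$ $(0\le t\le N+1)$ such that

$$a_{i,t+1}=a_{i,t}\ \text{ if } i\notin S_t,\qquad a_{i,t+1}\ge a_{i,t}\ \text{ if $\Phi_i$ is general}. \tag{7}$$

Put

$$c_{i,t}=\begin{cases}a_{i,t+1}+\omega_t^2/a_{i,t}&\text{for a general term},\\[2pt] \max\{a+\omega_t^2/a:\ a=a_{i,t},\,a_{i,t+1}\}&\text{for a symmetric term}.\end{cases}$$

The weights are *admissible* if

$$\sum_iq_ic_{i,t}+\frac{\omega_0^2}{\lambda}\mathbf 1_{t=0}+\nu\,\mathbf 1_{t=N}\le2\omega_t,\qquad 0\le t\le N. \tag{8}$$

They play the part of a majorizing sequence. For admissible weights and $1\le t\le N$, the function

$$\varphi_t(\omega)=2\omega-\sum_iq_i\,(a_{i,t}+\omega^2/a_{i,t})$$

is nonnegative at $\omega_{t-1}$ and at $\omega_t$.

When one term is under discussion we drop the index $i$ and use the following notation. The term is evaluated in steps $t_1<\dots<t_J$, and $t_0=0$, $t_{J+1}=N$. We write $\alpha_j$ for the common value of $a_t$ on $t_j<t\le t_{j+1}$, and set

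$$I_j=\{t_j,\dots,t_{j+1}\},\qquad Z_0=\{0,\dots,N\},\qquad Z_j=\{t_j+1,\dots,N\}\quad(j\ge1).$$

Our first result turns weights into a method.

**Proposition.** *Let admissible weights be given. Suppose that for every $1\le t\le N$,*

$$\omega_{t-1}\ne\omega_t\quad\text{or}\quad\varphi_t(\omega_{t-1})+\varphi_t(\omega_t)>0. \tag{9}$$

*Then recurrence* (11) *below is a method for $S$, and*

$$\|x_N-x^*\|^2\le(\lambda/\nu)\|b\|^2.$$

*It evaluates each general term of $S_t$ at one point. If $\omega_t^2=a_{i,t}a_{i,t+1}$ whenever $i\in S_t$ is symmetric, the same can be arranged for the symmetric terms, with storage of $O(p)$ vectors.*

**Proof.** For the moment let $x_1,\dots,x_N$ be arbitrary. Put

$$x_0=0,\qquad x_{N+1}=x^*,\qquad \xi_t=x_{t+1}-x_t,\qquad y=\sum_{t=0}^N\omega_t\xi_t.$$

For each term we find a symmetric matrix $C$, depending only on the weights, and vectors $z_t$ such that

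$$2\langle y,\Phi(x^*)\rangle\le q\sum_{s,t}C_{st}\langle\xi_s,\xi_t\rangle+2\sum_t\langle\xi_t,z_t\rangle. \tag{10}$$

They will satisfy $C_{tt}=c_t$, $C_{t-1,t}=a_t+\omega_{t-1}\omega_t/a_t$ and $z_0=0$. Each $z_t$ will be available before step $t$.

*General terms.* Let $\delta_0=\alpha_0$ and $\delta_j=\alpha_j-\alpha_{j-1}\ge0$. Then

$$\sum_{j:\,t\in Z_j}\delta_j=a_t,\qquad \sum_{j\le J:\,t_j\le t}\delta_j=a_{t+1}.$$

Define

$$z_t=\frac{\omega_t}{a_t}\sum_{j:\,t\in Z_j}\delta_j\Phi(x_{t_j}),\qquad u_j=\sum_{t\in Z_j}\frac{\omega_t}{a_t}\xi_t.$$

The Lipschitz condition gives

$$\begin{aligned}2\langle y,\Phi(x^*)\rangle-2\sum_t\langle\xi_t,z_t\rangle&=2\sum_{j=0}^J\delta_j\langle u_j,\Phi(x^*)-\Phi(x_{t_j})\rangle\\&\le q\sum_{j=0}^J\delta_j\Big(\|u_j\|^2+\Big\|\sum_{t\ge t_j}\xi_t\Big\|^2\Big).\end{aligned}$$

Expanding the squares yields (10), with $C_{st}=a_{s+1}+\omega_s\omega_t/a_t$ for $s\le t$.

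*Symmetric terms.* For $s,t\in I_j$ prescribe

$$H_{st}=\omega_s+\omega_t,\qquad C_{st}=\alpha_j+\omega_s\omega_t/\alpha_j\quad(s\ne t),\qquad C_{tt}=c_t.$$

On $I_j\times I_j$, the matrix $C\pm H$ equals $(\alpha_j\pm\omega_s)(\alpha_j\pm\omega_t)/\alpha_j$ plus a nonnegative diagonal, so it is positive semidefinite.

We use the completion theorem of [8]: a partial symmetric matrix with specified diagonal and chordal pattern has a positive semidefinite completion if all its fully specified principal submatrices are positive semidefinite. Our pattern is chordal, since the intervals $I_j$ meet only at endpoints. Complete $C+H$ and $C-H$ in this way. This defines $C$ and $H$ everywhere, and

$$\sum_{s,t}(C+H)_{st}\langle\xi_s,(qI-\Phi)\xi_t\rangle+\sum_{s,t}(C-H)_{st}\langle\xi_s,(qI+\Phi)\xi_t\rangle\ge0.$$

Since $2\langle y,\Phi x^*\rangle=\sum_{s,t}(\omega_s+\omega_t)\langle\xi_s,\Phi\xi_t\rangle$, we obtain (10) with

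$$z_t=\Phi v_t,\qquad v_t=\sum_{s<t}(\omega_s+\omega_t-H_{st})\xi_s.$$

If $t_j<t\le t_{j+1}$, only indices $s<t_j$ contribute to $v_t$. Thus $z_t$ vanishes for $j=0$, and otherwise it can be obtained in step $t_j$.

*The method.* Let $M_{st}=\omega_s+\omega_t-\sum_iq_iC^{(i)}_{st}$. By (9),

$$2M_{t-1,t}=\varphi_t(\omega_{t-1})+\varphi_t(\omega_t)+(\omega_t-\omega_{t-1})^2\sum_iq_i/a_{i,t}>0.$$

We may therefore define $x_1,\dots,x_N$ successively by

$$\sum_{s<t}M_{st}(x_{s+1}-x_s)=\omega_tb+\sum_iz_{i,t}. \tag{11}$$

Take the inner product of (6), at $x^*$, with $2y$, and apply (10). The result is

$$\sum_{s,t}M_{st}\langle\xi_s,\xi_t\rangle\le2\sum_t\Big\langle\xi_t,\ \omega_tb+\sum_iz_{i,t}\Big\rangle.$$

By (11) this reduces to

$$\sum_tM_{tt}\|\xi_t\|^2\le2\omega_0\langle\xi_0,b\rangle\le\frac{\omega_0^2}{\lambda}\|\xi_0\|^2+\lambda\|b\|^2.$$

Now (8) gives $\nu\|\xi_N\|^2\le\lambda\|b\|^2$, which is the error bound.

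*One product per step.* Suppose that $\omega_{t_j}^2=\alpha_{j-1}\alpha_j$ for $1\le j\le J$. For $t\in I_j$ put

$$(\zeta_t,\chi_t)=(\sqrt{\alpha_j},\ \omega_t/\sqrt{\alpha_j})$$

if $j$ is even, and interchange the two entries if $j$ is odd. The definitions agree at common endpoints. We can then use the completion

$$C_{st}=\zeta_s\zeta_t+\chi_s\chi_t,\qquad H_{st}=\zeta_s\chi_t+\chi_s\zeta_t.$$

For $t\in I_j$ we now have

$$v_t=v_{t_j}+(\omega_t-\omega_{t_j})d_j,\qquad d_j=\sum_{s<t_j}\big(1-\zeta_s/\sqrt{\alpha_j}\big)\xi_s,$$

with $\chi_s$ in place of $\zeta_s$ for odd $j$. The vector $\Phi v_{t_j}$ is known before step $t_j$, so that step needs only $\Phi d_j$.

Finally, each sum over $s$ is a combination of the running sums of $\xi_s$, $\omega_s\xi_s$, $a_{s+1}\xi_s$, $\zeta_s\xi_s$ and $\chi_s\xi_s$. For a general term, $z_t$ is also a multiple of a running sum. This proves the storage bound. ∎

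The best bound obtainable from the Proposition cannot be improved by any method.

**Theorem 1.** *For equation* (6) *and every schedule $S$,*

$$\operatorname{err}(S)^2=\min\{\lambda/\nu:\ \text{the weights are admissible}\}.$$

*With the normalization $\nu=1$ this is a convex program. The lower bound already holds for linear terms.*

**Proof.** From (7) and (8) we get, for $a\in\{a_{i,t},a_{i,t+1}\}$,

$$q_ia\le2\omega_t,\qquad q_i\omega_t\le2a,\qquad \omega_0\le2\lambda,\qquad \nu\le2\omega_N. \tag{12}$$

By homogeneity we may take $\nu=1$. The constraints (8) are convex. They hold strictly if all $a_{i,t}$ and $\omega_t$ equal one large constant and $\lambda$ is large enough.

By (12), admissible weights with bounded $\lambda$ lie in a compact subset of the open positive orthant. So the minimum is attained. Moving a minimizer slightly towards a strictly admissible point ensures (9). Hence $\operatorname{err}(S)^2$ is at most the minimum.

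For the converse, fix a minimizer. Strict admissibility provides Lagrange multipliers $\beta_t\ge0$ for (8); see [17, §28]. The minimizer also minimizes the Lagrangian over the cone of positive weights satisfying (7), and the minimum value is $\lambda$. Apart from the constant $\beta_N$, the Lagrangian is homogeneous of degree one. Therefore $\beta_N=\lambda$.

By the subdifferential rule for maxima, we can replace the $c_t$ of each symmetric term by a convex combination

$$\sum_{j:\,t\in I_j}\pi_{jt}(\alpha_j+\omega_t^2/\alpha_j)$$

so that the resulting smooth Lagrangian has nonnegative derivative, at the minimizer, in every direction allowed by (7). Put $\pi_{jt}=0$ for $t\notin I_j$.

Take orthonormal vectors $e_0,\dots,e_N$, and let $V_t=\operatorname{span}\{e_s:s<t\}$. Define

$$x^*=\sum_t\sqrt{\beta_t}\,e_t,\qquad y=\sum_t\omega_t\sqrt{\beta_t}\,e_t,\qquad b=\frac{\omega_0\sqrt{\beta_0}}{\lambda}e_0.$$

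For a general and a symmetric term, respectively, put

$$g=q\sum_t\frac{\omega_t}{a_t}\sqrt{\beta_t}\,e_t,\qquad g=q\sum_{t,j}\pi_{jt}\frac{\omega_t}{\alpha_j}\sqrt{\beta_t}\,e_t.$$

Stationarity in $\lambda$ gives $\|b\|=1$. Stationarity in the $\omega_t$ gives $x^*=b+\sum_ig_i$. For each term we now construct a linear operator of the required type with

$$\|\Phi\|\le q,\qquad \Phi x^*=g,\qquad \Phi V_{t_j}\subseteq V_{t_j+1}\quad(1\le j\le J). \tag{13}$$

*Symmetric terms.* Let $D_je_t=\sqrt{\pi_{jt}}\,e_t$. Stationarity in $\alpha_j$ says that $\|D_jx^*\|=\|D_jy\|/\alpha_j$. Hence there is a self-adjoint orthogonal map $U_j$ of $\operatorname{span}\{e_t:t\in I_j\}$ taking $D_jx^*$ to $D_jy/\alpha_j$. Set

$$\Phi=q\sum_jD_jU_jD_j.$$

This operator is self-adjoint, and $\|\Phi\|\le q$ because $\sum D_j^2=I$. It takes $x^*$ to $g$. It couples $e_s$ and $e_t$ only when $s,t$ lie in a common $I_j$, which gives the last condition in (13).

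*General terms.* This is an instance of Lance's interpolation theorem for nest algebras [13]; we include a proof. For $0\le j\le J$, let $X_j$ be the part of $x^*$ with indices $t_j\le t<t_{j+1}$, the index $N$ being included in $X_J$. Let $Y_j$ be the part of $g$ with indices in $Z_j\setminus Z_{j+1}$.

Increasing $\alpha_j,\dots,\alpha_J$ by the same amount is an allowed direction. The corresponding derivative inequality says that

$$\eta_j^2:=\sum_{l\ge j}\big(q^2\|X_l\|^2-\|Y_l\|^2\big)\ge0.$$

With $\eta_{J+1}=0$, choose plane rotations $O_j$ taking $(q\|X_j\|,\eta_{j+1})$ to $(\|Y_j\|,\eta_j)$. Given $v$, put $h_{J+1}=0$ and define, for $j=J,\dots,0$,

$$(o_j,h_j)=O_j\Big(q\frac{\langle v,X_j\rangle}{\|X_j\|},\,h_{j+1}\Big),\qquad \Phi v=\sum_jo_j\frac{Y_j}{\|Y_j\|}.$$

Quotients with zero denominator are read as zero. Then $\|\Phi\|\le q$ and $\Phi x^*=g$. If $v\in V_{t_j}$, then $o_l=0$ for all $l\ge j$. So (13) holds.

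*Arbitrary methods.* Extend all these operators by zero on the orthogonal complement of $e_0,\dots,e_N$. Given a method, choose the vectors $e_t$ while it runs. Start with any unit vector $e_0=b$. Once the points of step $t$ are selected, choose $e_t$ orthogonal to $V_t$ and to all points selected so far. Choose $e_N$ in the same way, and also orthogonal to $x_N$.

By (13), the answers in step $t$ depend only on $e_0,\dots,e_t$, so they agree with the final operators. The error is at least $\langle x^*-x_N,e_N\rangle=\sqrt{\beta_N}=\sqrt\lambda$. ∎

We record two consequences. First, (12) shows that admissible weights satisfy

$$\frac\lambda\nu\ge\frac{q_iq_l}{16}\,\frac{a_{i,1}}{a_{l,N}}\qquad\text{for all } i,l. \tag{14}$$

Second, for $P,W>0$, the inequality $P+W\omega^2\le2\omega$ has a solution exactly when $PW\le1$. For a single general term with constant $Q$, evaluated in every step, (8) thus becomes

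$$\lambda\ge\frac{Qa_1}{1-Q^2},\qquad Q^2a_{t+1}\le a_t,\qquad \nu\le\frac{(1-Q^2)a_N}{Q}.$$

In that case

$$\operatorname{err}(S)=Q^N/(1-Q^2). \tag{15}$$

We turn to inner and outer iterations. Let $p=2$, and write

$$q_1=r,\qquad q_2=q,\qquad \theta=q/(1-r),\qquad \Lambda=\log(1/\theta).$$

The term $\Phi_2$ is general, while $\Phi_1$ may be of either type. An inner step has $S_t=\{1\}$ and an outer step has $S_t=\{2\}$. Define $k\in(0,1)$ by

$$k^2=\frac{1-(r+q)^2}{1-(r-q)^2}.$$

- If $\Phi_1$ is symmetric, let $f=\operatorname{sn}(\cdot,k)$, with quarter period $K$, and define $w\in(0,K)$ by $\operatorname{cn}2w=r-q$.
- If $\Phi_1$ is general, let $f=\tanh$, and define $w>0$ by $\cosh2w=(1+r^2-q^2)/(2r)$.

Let $u^*$ be the least positive solution of $kf(u^*)=(1-\theta)/(1+\theta)$. It exists because the required value satisfies

$$f(u^*)^2=\frac{(1-r-q)(1+r-q)}{(1-r+q)(1+r+q)}<1. \tag{16}$$

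Put $m^*=u^*/w$. For integers $m\ge0$, define $\rho_m$ by (5) with $f$ in place of $\operatorname{sn}$. Let $\ell$ be the piecewise linear function with $\ell(m)=\log(1/\rho_m)$ at the integers.

Write $\sigma_t=\log(a_{1,t}/a_{2,t})$. At an inner step, (7) and (8) can be satisfied exactly when $(\sigma_t,\sigma_{t+1})$ lies in the following set $\Omega$. In the general case,

$$\Omega=\{(\sigma,\sigma'):\ \sigma\le\sigma',\ (re^{\sigma'}+q)(re^{-\sigma}+q)\le1\}.$$

In the symmetric case, with $h(s,\sigma)=r\cosh(s-\sigma)+q\cosh s$,

$$\Omega=\{(\sigma,\sigma'):\ h(s,\sigma)\le1\text{ and }h(s,\sigma')\le1\text{ for some }s\}.$$

We call such an $s$ a *witness*. It corresponds to $\omega_t=e^sa_{2,t}$.

A *chain* of length $m$ is a sequence $\sigma_0,\dots,\sigma_m$ whose consecutive pairs lie in $\Omega$. Let $2L_m$ be the largest value of $\sigma_m-\sigma_0$ over such chains, with $L_0=0$.

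**Lemma.**

(a) *The sequence $L_m$ is concave.*

(b) *For $m\le\lceil m^*\rceil$ there is a strictly increasing chain of length $m$ from $-\ell(m)$ to $\ell(m)$. In the symmetric case, the midpoint of each of its pairs is a witness.*

(c) *$L_m=\ell(m)$ for $m\le m^*$.*

**Proof.** (a) The set $\Omega$ is compact, convex, and invariant under $(\sigma,\sigma')\mapsto(-\sigma',-\sigma)$. By averaging, there is an optimal chain with $\sigma_{m-j}=-\sigma_j$. Call such a chain *centered*.

A pair remains in $\Omega$ when either entry is replaced by a number between its two entries. It follows that $\Omega$ is closed under coordinatewise maxima. Indeed, let $(\sigma,\sigma'),(\tau,\tau')\in\Omega$ with $\sigma\ge\tau$ and $\sigma'<\tau'$. Then $\sigma'<\tau'\le\sigma$ or $\tau\le\sigma<\tau'$, and in either case $(\sigma,\tau')\in\Omega$.

Take centered optimal chains $(\sigma_j)$ of length $m-1$ and $(\tau_j)$ of length $m+1$. Since $\tau_1,\dots,\tau_m$ is a centered chain of length $m-1$, we have $\tau_1\ge\sigma_0$ and $\tau_m\le\sigma_{m-1}$. Hence

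$$\tau_0,\ \max(\sigma_0,\tau_1),\ \dots,\ \max(\sigma_{m-1},\tau_m)$$

is a chain of length $m$ from $-L_{m+1}$ to $L_{m-1}$. Thus $L_{m-1}+L_{m+1}\le2L_m$.

(b) Put $\sigma(u)=2\operatorname{artanh}(kf(u))$, so that $\sigma(u^*)=\Lambda$. We first show that $(\sigma(u),\sigma(u+2w))\in\Omega$.

In the general case, the equation $(re^{\sigma'}+q)(re^{-\sigma}+q)=1$ defines a Möbius map $e^\sigma\mapsto e^{\sigma'}$ with matrix

$$\begin{pmatrix}1-q^2&-qr\\ qr&r^2\end{pmatrix}.$$

Its eigenvalues are $re^{\pm2w}$. In the variable $\tanh(\sigma/2)$, the map fixes $\pm k$ and moves $0$ to the right. It is therefore $k\tanh u\mapsto k\tanh(u+2w)$.

In the symmetric case we have $\operatorname{dn}2w=r+q$, and

$$\cosh\frac{\sigma(u)}2=\frac1{\operatorname{dn}u},\qquad \sinh\frac{\sigma(u)}2=\frac{k\operatorname{sn}u}{\operatorname{dn}u}.$$

The addition formulas [18, Ch. XXII] give

$$\operatorname{dn}(v-u)=\operatorname{dn}u\operatorname{dn}v+k^2\operatorname{sn}u\operatorname{sn}v\operatorname{cn}(v-u).$$

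For $v=u+2w$, $\sigma=\sigma(u)$ and $\sigma'=\sigma(v)$, this identity becomes

$$r\cosh\frac{\sigma'-\sigma}2+q\cosh\frac{\sigma'+\sigma}2=1. \tag{17}$$

So the midpoint is a witness. The half-argument formula gives $\operatorname{sn}^2w=(1-r+q)/(1+r+q)$, whence

$$\operatorname{sn}^2(K-w)=\frac{\operatorname{cn}^2w}{\operatorname{dn}^2w}=\frac{1+r-q}{1+r+q}.$$

Comparison with (16) shows that $u^*+w<K$.

In both cases, therefore, the numbers

$$\sigma((2j-m)w),\qquad 0\le j\le m, \tag{18}$$

form a strictly increasing chain when $m\le\lceil m^*\rceil$. If $m\le m^*$, its endpoints are $\pm\ell(m)$. If $m>m^*$, its interior points lie in $(-\Lambda,\Lambda)$, and we move its endpoints inward to $\pm\Lambda$.

It remains to check that midpoints are still witnesses in the symmetric case. Since $qe^\Lambda=1-r$, for $s>\sigma\ge-\Lambda$ we have

$$\partial_sh(s,\sigma)=h(s,\sigma)-re^{\sigma-s}-qe^{-s}>h(s,\sigma)-1.$$

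Thus $e^{-s}(h(s,\sigma)-1)$ is strictly increasing for $s\ge\sigma$. Let $-\Lambda\le\sigma<\sigma'\le\Lambda$, with midpoint $s$. Then

$$\text{if $(\sigma,\sigma')$ has a witness $\tilde s\ne s$, then } h(s,\sigma)=h(s,\sigma')<1. \tag{19}$$

For $\tilde s>s$ this follows from the monotonicity just proved. For $\tilde s<s$ it follows by reflection. In particular, the midpoint is a witness whenever a witness exists.

(c) Let $m\le m^*$, and let $(\sigma,\sigma')$ be a consecutive pair in (18). We claim that $(\tau,\tau')\in\Omega$ and $\tau\le\sigma$ imply $\tau'\le\sigma'$.

In the general case this holds because $(\sigma,\sigma')$ satisfies the product inequality with equality. In the symmetric case, suppose $\tau'>\sigma'$, and let $\tilde s$ be a witness for $(\tau,\tau')$. Strict convexity in the second variable gives $h(\tilde s,\sigma)\le1$ and $h(\tilde s,\sigma')<1$. By (17), $\tilde s$ is not the midpoint of $(\sigma,\sigma')$. Then (19) contradicts (17).

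A centered optimal chain starts at $-L_m\le-\ell(m)$. By the claim it never rises above the chain (18). Hence $L_m\le\ell(m)$. ∎

We come to the principal application.

**Theorem 2.** *In the two-term setting above, let $S$ consist of runs of $m_1,\dots,m_n\ge0$ inner steps, separated by $n-1$ outer steps. Put $d=(1-r)(1-\theta^2)$.*

(a) *There is a method for $S$ that evaluates at one point per step at most, stores a bounded number of vectors, and satisfies*

$$\|x_N-x^*\|\le\rho_{m_1}\cdots\rho_{m_n}\,\|b\|/d.$$

(b) *Every deterministic method with at most $n-1$ outer steps has worst-case error at least $\theta^n/d$ for $\|b\|\le1$. This holds even if it uses any number of adaptively placed inner steps, or inverts $I-\Phi_1$ exactly. In particular,*

$$\operatorname{err}(S)=\theta^n/d\qquad\text{if all } m_j\ge m^*.$$

(c) *If the mean $\bar m$ of the $m_j$ is at most $\lfloor m^*\rfloor$, then*

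$$\operatorname{err}(S)\ge(r/4)\,e^{-n\ell(\bar m)}.$$

*Runs whose lengths differ by at most one attain this bound up to the factor $4/(rd)$.*

*Consequently, $\rho_m$ is the optimal factor for runs of constant length $m$, and $\lceil m^*\rceil$ is the least constant length giving the factor $\theta$.*

**Proof.** (a) Omit any inner steps beyond $\lceil m^*\rceil$ in each run, and write $\ell_j=\ell(m_j)\le\Lambda$. Start with $a_{1,1}=1$, and let $\sigma_t$ follow the chain of Lemma (b) during each run. Together with (7), this determines all $a_{i,t}$. Run $j$ multiplies $a_1$ by $e^{2\ell_j}$, and the next outer step multiplies $a_2$ by $e^{\ell_j+\ell_{j+1}}\ge1$.

At inner steps choose $\omega_t$ satisfying (8). In the symmetric case take $\omega_t^2=a_{1,t}a_{1,t+1}$, as the Lemma permits. At outer steps, and for $t=0,N$, take $\omega_t=a_{1,t}$.

At an outer step, (8) reads

$$2r+q(e^{\ell_j}+e^{\ell_{j+1}})\le2,$$

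which is true because $qe^\Lambda=1-r$. Moreover,

$$2(1-r-q\cosh\sigma)\ge d\qquad(|\sigma|\le\Lambda). \tag{20}$$

So (8) holds at the two ends with

$$\lambda=1/d,\qquad \nu=d\,\omega_N=d\,e^{2\sum_j\ell_j}.$$

We check (9). If $t-1$ or $t$ is not an inner step, the corresponding $\omega$ equals $a_{1,t}$, and $\varphi_t(a_{1,t})>0$ by (20). Suppose both are inner steps. In the symmetric case $\omega_{t-1}<a_{1,t}<\omega_t$. In the general case $\varphi_t(\omega_t)\ge r(a_{1,t+1}-a_{1,t})>0$. The Proposition now gives (a).

The returned point is also the point at which the next outer step would be made, so $n$ need not be known in advance.

(b) Take $\Phi_1=rI$. Inner steps and exact inversions then give no information. The equation becomes $x=(b+\Phi_2(x))/(1-r)$, with one general term of constant $\theta$. Apply (15) with $N=n$, and rescale by $1/(1-r)$.

(c) For any admissible weights, $a_1$ changes only at inner steps, where it is multiplied by $e^{\sigma_{t+1}-\sigma_t}$. Parts (a) and (c) of the Lemma give

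$$\log\frac{a_{1,N}}{a_{1,1}}\le2\sum_jL_{m_j}\le2n\ell(\bar m).$$

The lower bound follows from (14) and Theorem 1. If the $m_j$ differ by at most one, then $\sum\ell(m_j)=n\ell(\bar m)$, and (a) gives the matching upper bound. ∎

To apply this to (2)–(4), let $\Pi$ be the metric projection onto $\bar U(0,R)$, which is nonexpansive. Put $r=(\kappa-1)/(\kappa+1)$, $q=\theta(1-r)$ and $c=(1-r)/\mu$, and define

$$b=-c\,(F+G)(x_0),\qquad \Phi_1=I-cA,\qquad \Phi_2(x)=-c\,\big(B(x_0+\Pi x)-B(x_0)\big).$$

By (4), the solution of (6) has norm at most $\|b\|/(1-r-q)\le R$. Adding $x_0$ to it therefore solves (2). Conversely, every such problem (6) arises from operators $A$ and $B$ satisfying (3) on all of $E$. Since $\|b\|/d=s_0/(1-\theta^2)$, Theorem 2 gives (5) and the accompanying statements of the Introduction. The evaluation of $B$ at $x_0$ counts as the first of the $n$.

Our last result concerns many terms, none of which need be differentiable or symmetric.

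**Theorem 3.** *Let all terms in* (6) *be general, with $q_i=Q/p$. Let $\gamma$ be the positive root of*

$$Qe^\gamma\sinh(p\gamma)=p\sinh\gamma,$$

*and put $\tau=e^{2\gamma}$ and $\varepsilon=\log(1/Q)$.*

(a) *Start with $\bar x_0=g_1=\dots=g_p=0$. For $t=1,2,\dots$ and $i\equiv t\pmod p$, set*

$$\bar x_t=b+\sum_lg_l,\qquad x_t=\frac{\tau\bar x_t-\bar x_{t-1}}{\tau-1},\qquad g_i\leftarrow\tau^{-p}g_i+(1-\tau^{-p})\Phi_i(x_t). \tag{21}$$

*Then $\|x_{n+1}-x^*\|\le e^{-\gamma n}\|b\|/(2\sinh\gamma)$ for all $n\ge0$.*

(b) *Every schedule of $n\ge1$ steps, with one term per step, has $\operatorname{err}(S)\ge\frac{Q}{4p}e^{-\gamma n}$.*

(c) *We have $1/\gamma\le1/\varepsilon+p/\sqrt{6\varepsilon}$. In contrast, $n$ steps that each evaluate all $p$ terms leave a worst-case error of at least $Q^{n+1}/(1-Q^2)$ for $\|b\|\le1$.*

**Proof.** The function $e^\gamma\sinh(p\gamma)/\sinh\gamma$ increases from $p$ to infinity, so the root exists and is unique. For any weights, write

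$$P_t=\sum_iq_ia_{i,t},\qquad W_t=\sum_iq_i/a_{i,t}.$$

(a) Let $N=n+1$. For $1\le t\le N$ take $a_{i,t}=\tau^s$, where $s$ is the largest integer below $t$ congruent to $i$ modulo $p$. Then $P_t=\tau^{t-1}P_1$, and the equation for $\gamma$ says that $\tau P_tW_t=1$. Choose

$$\omega_t=\tau^tP_1,\qquad \lambda=\frac{\tau P_1}{\tau-1},\qquad \nu=(\tau-1)\tau^nP_1.$$

These weights satisfy (9), and they satisfy (8) with equality.

For $s<t$ we have $M_{st}=\omega_t-\omega_s$. Also $z_{i,t}=\omega_tg_i$, with $g_i$ taken before step $t$. Thus (11) reads

$$\sum_{s<t}(1-\tau^{s-t})\xi_s=\bar x_t,$$

which is equivalent to the formula for $x_t$ in (21). Finally, $\sqrt{\lambda/\nu}=e^{-\gamma n}/(2\sinh\gamma)$.

(b) Take admissible weights, and let $u_{t,1}\le\dots\le u_{t,p}$ be the numbers $\log a_{i,t}$ in increasing order. A step raises at most one weight. Hence $u_{t,j}\le u_{t+1,j}$, and $u_{t+1,j}\le u_{t,j+1}$ for $j<p$.

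Let $\bar u_j$ and $\bar u'_j$ be the averages of $u_{t,j}$ and $u_{t+1,j}$ over $1\le t\le n$. Put

$$\delta=\min_j(\bar u'_j-\bar u_j)=\frac1n\min_j(u_{N,j}-u_{1,j})\ge0.$$

Then $\bar u_{j+1}\ge\bar u'_j\ge\bar u_j+\delta$.

By (8), $P_{t+1}W_t\le1$ for $1\le t\le n$. The logarithm of this product is convex in the $u$'s. Averaging over $t$ gives

$$1\ge\frac{Q^2}{p^2}\sum_{i,j}e^{\bar u'_i-\bar u_j}\ge\frac{Q^2}{p^2}e^\delta\sum_{i,j}\cosh((i-j)\delta).$$

The last expression increases with $\delta$ and equals $1$ at $\delta=2\gamma$. Therefore $u_{N,j}-u_{1,j}\le2\gamma n$ for some $j$. Now (14) and Theorem 1 give (b).

(c) Since $\sinh\gamma\ge\gamma$ and $\sinh x\le xe^{x^2/6}$ for $x\ge0$, we have $\varepsilon\le\gamma+p^2\gamma^2/6$. Solving this quadratic inequality for $1/\gamma$ gives the first assertion. For the second, take all terms equal and apply (15). ∎

**Remark.**

(a) For $\kappa=10^4$ and $\theta=1/2$, one finds $m^*\approx51.3$. So 52 products per outer step are, in the worst case, as good as exact solves. Chebyshev iteration started afresh with 52 products guarantees only a relative residual $\eta\approx0.62$ in (1). The usual estimate $\theta+\eta(1+\theta)$ for the reduction of $\|F+G\|$ then exceeds one.

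(b) Iteration (21) resembles the gradient extrapolation of Lan and Zhou [12], who use a random order for convex minimization. Random orders are also used for operator equations [4]. Bounds in expectation are outside our model and can be smaller.

(c) Theorem 2(b) allows the order of the steps to depend on the data. The other lower bounds assume that the schedule is fixed in advance, and we do not know whether an adaptive schedule can improve on them. For $\lfloor m^*\rfloor<\bar m<\lceil m^*\rceil$, Theorem 1 still gives the exact error of each schedule, but we have no closed formula for the best one.
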